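# Approximation Limits of Bottleneck Communication Delay Minimization under Asymmetric Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous decentralized learning, the placement of a network (NW) topology on physical nodes determines the Bottleneck Communication Delay (BCD). For circulant digraphs and symmetric delays, BTSP-MSR (Hata & Niwa, 2026) has approximation ratio $2g$, where $g$ is the largest skip width after the best multiplicative relabeling. We determine how far this guarantee can be carried when delays satisfy the triangle inequality but need not be symmetric. For every connected static circulant digraph on $n$ nodes, we give a solver with ratio $O(\min\{\alpha g,\sqrt n\log^2 n\})$, where $\alpha$ is the ratio available for the directed ring. Neither term can be substantially improved. For every fixed $g\ge4$, the topology with skips $\{1,-g\}$ admits ratio $13g$, but ratio $g/4$ is NP-hard. When $g$ may grow, ratio $n^{1/2-\varepsilon}$ is NP-hard for the skips $\{1,g,-g\}$. For the sparse exponential graph, ratio $n^{1/3-\varepsilon}$ is NP-hard. All lower bounds use asymmetric delays.

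## 1. Introduction

Decentralized learning trains a model on many machines, each of which exchanges parameters with a few neighbors in a prescribed NW topology. A synchronous round lasts as long as its slowest message. When the machines are far apart, it therefore matters which machine plays which role in the topology.

Hata & Niwa (2026) formulated this choice as BCD minimization on circulant digraphs. Their solver, BTSP-MSR, computes an approximate Bottleneck Traveling Salesman (BTSP) tour and then relabels the topology so that its skips are short along that tour. Its guarantee is twice the longest remaining skip, which they call the MSR term.

Both stages use the symmetry of delays, and the authors list asymmetric delays first among their open directions. The difficulty is that a skip of $g$ positions backward along a good directed tour may be very slow. Nor is it clear what ratio to aim for, since NP-hardness of the ring says nothing about the dependence on $g$.

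We show that, without symmetry, a guarantee linear in the MSR term is attainable up to the ratio for the directed ring, and that linear dependence is necessary. We make three contributions, all for static topologies and delays satisfying the triangle inequality.

**A Solver for Asymmetric Delays (Sec. 4).** On every connected circulant digraph, we obtain ratio $O(\alpha g)$ and also $O(\sqrt n\log^2n)$ (Theorem 1).

**A Linear Lower Bound for Each Fixed Skip Width (Sec. 5).** For every fixed $g\ge4$, the best polynomial-time ratio for the skips $\{1,-g\}$ lies between $g/4$ and $13g$ unless P = NP (Theorem 2).

**The Optimal Exponent (Sec. 5).** Ratio $n^{1/2-\varepsilon}$ is NP-hard with three skips, so the exponent $1/2$ is exact (Theorem 3). Linear and polynomial lower bounds also hold for the sparse exponential graph of Hata and Niwa (Theorem 4).

## 2. Problem Formulation

**(a) BCD under Asymmetric Delays.** Let $X$ be a set of $n$ physical nodes. A *delay function* satisfies $d(x,x)=0$, $d(x,y)>0$ for $x\ne y$, and $d(x,z)\le d(x,y)+d(y,z)$. Its symmetrization $\hat d(x,y)=\max\{d(x,y),d(y,x)\}$ is a metric.

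An edge generator $S\subseteq\mathbb Z_n\setminus\{0\}$ defines the circulant digraph with arcs $i\to i+s$ for $s\in S$. We always assume that it is connected, that is, $S$ generates $\mathbb Z_n$. For a bijection $\pi:\mathbb Z_n\to X$, put
$$\varphi(\pi;S)=\max_{i\in\mathbb Z_n,\ s\in S}d(\pi(i),\pi(i+s)),\qquad \mathrm{OPT}=\min_\pi\varphi(\pi;S).$$

**(b) The MSR Term.** Let $\|x\|$ be the distance from $x$ to the nearest multiple of $n$. Define
$$g^*(S)=\min_{\gcd(c,n)=1}\ \max_{s\in S}\|cs\|,\qquad b(S)=\min_{c\in\mathbb Z_n\setminus\{0\}}\ \max_{s\in S}\|cs\|.$$
Then $1\le b(S)\le g^*(S)\le n/2$. For symmetric delays, Theorem 2 and Lemma 3 of Hata & Niwa (2026) give ratio $2g^*(S)$, provided that OPT is at least the BTSP optimum.

Our main examples are
$$S_g=\{1,-g\},\qquad S_g^{\pm}=\{1,g,-g\}\qquad(g\ge3,\ n\ge g^2).$$
Both have $b=g^*=g$. Indeed, $c=1$ gives $g$, and $0<\|c\|<g$ implies $g\le\|c\|g\le n-g$, so that $\|cg\|\ge g$.

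Without symmetry, the argument for BTSP-MSR must measure all skips in the forward direction. For $S_g$, the number $g\,(c\bmod n)+(-cg\bmod n)$ is a positive multiple of $n$. Hence every multiplier leaves a forward skip of at least $n/(g+1)$, even when $g$ is constant.

## 3. Related Works

**(a) Solvers for the Ring.** Symmetric BTSP has a 2-approximation, and a smaller ratio is NP-hard (Parker & Rardin, 1984). We write $\alpha=\alpha(n)\ge1$ for the ratio of a polynomial-time, possibly randomized, algorithm for asymmetric BTSP on at most $n$ points. An, Kleinberg & Shmoys (2021) proved that one can take $\alpha=O(\log n/\log\log n)$. Their method rests on thin trees, for which a stronger construction has since been announced (OpenAI, 2026), so we keep $\alpha$ as a parameter.

**(b) Assignment of Other Topologies.** The closest work is Hata & Niwa (2026), whose only lower bound is NP-hardness of exact optimization. Marfoq et al. (2020) optimize cycle time over rings and trees. Hassin, Levin & Sviridenko (2009) assign a graph to a metric so as to minimize the sum of the edge lengths. We know of no published lower bound for asymmetric BCD that grows with the skip width.

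**(c) Borrowed Techniques.** Lemma 1 uses threshold clustering (Hochbaum & Shmoys, 1986; Khuller & Sussmann, 2000). Lemma 3 combines the Hamiltonian paths of Holsztyński & Strube (1978) with the shortcutting of An et al. Reordering a sum to keep its partial sums small is the one-dimensional Steinitz lemma, and Lemma 4 uses the standard tool of dissociated sets. The lower bounds draw on automata intersection (Kozen, 1977), a packing reduction of Chekuri & Khanna (2004), and prime-modulus hashing (Fredman, Komlós & Szemerédi, 1984). The new step is to force a node assignment to run several automata on the same word.

## 4. Proposed Method

The solver first finds a direction in which all skips are short. If the skips point both ways, nearby virtual nodes can reach one another quickly, and it suffices to cluster under $\hat d$. If they point one way, the solver computes a directed tour of clusters. Proofs are in Appendix B.

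### 4.1. Structural Lemmas

**Lemma 1** (Ordering by Clusters). *Consider a finite metric space in which every closed $r$-ball has at least $m$ points and the graph joining points at distance at most $r$ is connected. In polynomial time, one can find a cyclic order in which points at most $m$ positions apart have distance at most $13r$.*

**Lemma 2** (Level Structure). *In polynomial time, one can find a subgroup $K\le\mathbb Z_n$ of order $\kappa$, an element $u$ generating $\mathbb Z_n/K$, and integers $(a_s)_{s\in S}$ such that $w=\max_s|a_s|$ satisfies $1\le\kappa w\le b(S)$ and the pairs $(s,a_s)$ generate the group*
$$\Gamma=\{(x,h)\in\mathbb Z_n\times\mathbb Z:\ x\in hu+K\}.$$

The cosets $hu+K$, for $0\le h<n/\kappa$, are called *levels*. The skip $s$ advances by $a_s$ levels cyclically.

**Lemma 3** (Short Directed Tours). *Every connected Cayley digraph of a finite abelian group has a cyclic vertex order in which each vertex reaches the next within four arcs.*

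**Lemma 4** (Diameter Bound). *The directed diameter $\Delta$ of the circulant digraph is $O(n\log^3n/b(S))$.*

### 4.2. Solver for Asymmetric Delays

**Algorithm 1.** Compute the level structure, and replace $u$ by $-u$ if all $a_s\le0$. Run the applicable branch below for every positive value $\theta$ of $d$. Discard the values for which a step cannot be carried out, and return the best assignment found.

* **Both signs occur among the $a_s$.** Apply Lemma 1 to $\hat d$ with $m=\kappa w$ and $r=3\kappa w\theta$. List $\mathbb Z_n$ level by level and match the two lists.
* **All $a_s\ge0$.** Let $K_0\le K$ be generated by $\{s:a_s=0\}$, and put $\kappa_0=|K_0|$ and $r=\kappa_0\theta$.
  1. Apply Lemma 1 with $m=\kappa_0$ to each component of the graph $\{\hat d\le r\}$. Cut each order into blocks of $\kappa_0$ consecutive points.
  2. Pick one representative per block and compute an $\alpha$-approximate bottleneck tour of the representatives under $d$.
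  3. List the cosets of $K_0$ level by level and map them onto the blocks in tour order.

### 4.3. Approximation Ratio Analyses

**Theorem 1** (Approximation Ratio). *For every connected static circulant digraph and every delay function, Algorithm 1 runs in polynomial time and has ratio at most*
$$\min\{90\,\alpha\,b(S),\ \Delta\}=O\big(\min\{\alpha\,g^*(S),\ \sqrt{\alpha n\log^3n}\}\big).$$
*With the subroutine of An et al., this is $O(\sqrt n\log^2n)$. For $S_g$ and $S_g^\pm$, a direct application of Lemma 1 gives ratio $13g$.*

## 5. Lower Bounds

### 5.1. Hardness of Approximation

**Theorem 2** (Fixed Skip Width). *Fix an integer $g\ge4$. For each of $S_g$ and $S_g^\pm$, with asymmetric delays, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}>g/4$.*

**Theorem 3** (Growing Skip Width). *Fix $\varepsilon>0$. For $S_g^\pm$, with asymmetric delays and $g$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\ge g/2$, even when $g/2>n^{1/2-\varepsilon}$. Under the Exponential Time Hypothesis (ETH), there is a constant $C$ such that no polynomial-time algorithm has ratio $\sqrt n/\log^Cn$.*

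**Theorem 4** (Sparse Exponential Graph). *Let $S=\{1,2^{\lceil\log_2n\rceil-2}\}$, with asymmetric delays.*

*(a) For each fixed $g\in\{8,14,20,\dots\}$, ratio $g/4$ is NP-hard even when $n$ is restricted so that $g^*(S)=g$.*

*(b) For unrestricted $n$ and every $\varepsilon>0$, ratio $n^{1/3-\varepsilon}$ is NP-hard.*

Asymmetry is essential for the linear bound. If $d$ is symmetric, the distinct nodes $i+a+a'g$ with $0\le a,a'<\lceil\sqrt g\rceil$ show that Lemma 1 applies with $m=g$ and $r=2\lceil\sqrt g\rceil\mathrm{OPT}$. This gives ratio $O(\sqrt g)$ for $S_g$ and $S_g^\pm$.

### 5.2. Layered Physical NWs

All reductions use a physical NW made of $g$ slices arranged in a one-way cycle. Each slice is a subdivided automaton. A good assignment must trace walks in several slices, and the skip $1$ forces these walks to read the same word.

**(a) Labeled Graphs.** Let $\Sigma$ be an alphabet with at least two letters, one of which is $z_0$. A *labeled graph* is a finite, weakly connected directed multigraph, with loops allowed, in which each edge $e$ has a label in $\Sigma$ and a positive integer capacity $\mu(e)$. We require that every letter occurs and that $z_0$ occurs exactly once. A walk may use an edge labeled $a$ forward, reading $a$, or backward, reading $a^{-1}$.

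Give every edge the same integer length $\ell$, so that the graph becomes a metric space with undirected distances. The *sites* of an edge are its points at distances $\frac12,\frac32,\dots,\ell-\frac12$ along it from the tail. The *rose* has one vertex $o$ and one loop of length $\ell$ for each letter. The labels define a projection from each labeled graph onto the rose. It is 1-Lipschitz and preserves the distance to the vertex set.

**(b) The Delay Function.** Take labeled graphs with equal total capacities. Assign one to each *slice* $t\in\mathbb Z_g$, so that each graph occupies a run of consecutive slices. A slice contains $\mu(e)$ physical nodes at every site of every edge $e$ of its graph. Let $n_0$ be the total number of nodes.

We may *pad* to any $n\ge n_0+g^2$. Write $n-n_0=f(g+1)+f'g$ with integers $0\le f<g$ and $f'\ge0$. At the first site of the $z_0$-edge, add $f+f'$ nodes to every slice and $f$ further nodes to slice $0$.

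For distinct nodes $x$ in slice $t$ and $y$ in slice $t'\in\{t,t+1\}$, add a directed link $x\to y$ in either of two cases:

* the slices carry the same graph, and the sites are within distance $1$ in that graph;
* the slices carry different graphs, and the projected sites are within distance $1$ in the rose.

Graphs listed separately count as different even if they are isomorphic. The resulting digraph is strongly connected. Let $d(x,y)$ be the least number of links on a directed path from $x$ to $y$.

A path of $k$ links advances by between $0$ and $k$ slices and moves the projection by at most $k$. If all its slices carry the same graph, it also moves the site by at most $k$ in that graph.

**(c) From Walks to Assignments.** A *joint traversal* consists of a word beginning with $z_0$, a positive integer weight for each position of the word, and a closed walk in each graph that reads the word. In every graph, the weights of the steps along each edge $e$ must sum to $\mu(e)$.

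**Lemma 5** (Completeness). *If a joint traversal exists, then $\mathrm{OPT}=1$ for $S_g^\pm$ without padding, and for $S_g$ with or without padding.*

**(d) From Assignments to Walks.** A *track* is a continuous path in a labeled graph made of finitely many constant-speed geodesics. Tracks on a common compact time interval are *$\eta$-synchronized* if their projections are pairwise within $\eta$ at all times, and the projection of the first comes within $\eta$ of the midpoint of every loop of the rose.

**Lemma 6** (Common Word). *Let $\ell=10\eta$. From $\eta$-synchronized tracks, one obtains walks in their graphs that read a common word and satisfy the following.*

*(i) For every letter $a$, there is a moment at which all the walks are at endpoints of edges labeled $a$.*

*(ii) The steps correspond to disjoint open time intervals. During the interval of a step along $e$, the corresponding track stays inside $e$ and covers length at least $4\eta$.*

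**Lemma 7** (Soundness for Two Skips). *Let $\ell=10g^2$ and $\varphi(\pi;S_g)\le k$, where $k$ is a positive integer. Suppose that every graph occupies at least $2k$ slices. Then there are walks in all the graphs that read a common word and satisfy (i). They traverse each edge $e$ not labeled $z_0$ at most $g\ell\mu(e)$ times.*

These lemmas are proved in Appendix C. Appendix D applies them, using capacities for Theorem 2 and the common word for Theorem 3.

## 6. Conclusion

We studied BCD minimization on connected static circulant digraphs under asymmetric delays. A ratio linear in the MSR term remains attainable, up to the ratio for the directed ring. Unless P = NP, linear dependence is necessary for the skips $\{1,-g\}$ for every fixed $g\ge4$, and the optimal exponent of $n$ over the whole class is $1/2$.

## Impact Statement

This work is theoretical. Its hard instances describe worst cases and do not predict performance on measured NWs.

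## A. Limitations and Future Work

**Strength of the asymmetry.** In the hard instances, $d(y,x)/d(x,y)$ reaches at least $g-1$. If this ratio is bounded by a constant, replacing $d$ by $\hat d$ loses only a constant factor.

**Particular topologies.** Theorem 1 is not tight for every $S$. The exponential graph, for example, has $\Delta=O(\log n)$, and our lower bounds do not concern it. For the sparse exponential graph, we leave the exponent between $1/3$ and $1/2$.

**Dynamic topologies.** For a schedule of $\tau$ rounds with connected union, applying Theorem 1 to the union loses a further factor $\tau$ in the average BCD. We do not determine the best dependence on $\tau$.

## B. Proofs of Lemmas 1–4 and Theorem 1 (Sec. 4)

### B.1. Proof of Lemma 1

Measure hops in the graph joining points at distance at most $r$. Start with any point as a center. While some point is exactly three hops from the set of centers, make it a center and join it by a tree edge to a center three hops away. By connectivity, every point ends within two hops of a center.

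Assign each point to a nearest center in hops. Each cluster contains the $r$-ball of its center and so has at least $m$ points.

Every tree has a cyclic vertex order in which consecutive vertices are at most three edges apart (Sekanina, 1960). List the clusters in such an order. Points at most $m$ positions apart lie in equal or consecutive clusters, and hence are within $2+9+2=13$ hops. ∎

### B.2. Proof of Lemma 2

Let $c$ attain $b=b(S)$, and choose integers $a'_s\equiv cs\pmod n$ with $|a'_s|\le b$. They are not all zero, since $c\ne0$ and $S$ generates $\mathbb Z_n$. Let $D$ be their greatest common divisor, and put $a_s=a'_s/D$.

Let $\Gamma'$ be generated by the pairs $(s,a_s)$, and let $K=\{x:(x,0)\in\Gamma'\}$. Bézout's identity gives an element $(u,1)\in\Gamma'$, so $\Gamma'=\Gamma$. This group projects onto $\mathbb Z_n$, so $u$ generates $\mathbb Z_n/K$. The subgroup $K$ can be computed from its generators $s-a_su$.

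Every $(x,h)\in\Gamma$ satisfies $cx\equiv Dh\pmod n$. Thus $cK=0$, and $\kappa\le\gcd(c,n)$. Since $\gcd(c,n)$ divides every $a'_s$, we have $\kappa\le D$. Hence $\kappa w\le b$. ∎

### B.3. Proof of Lemma 3

The digraph has a Hamiltonian path, by induction on the generators. Given a path through a subgroup $A$ and a further generator $s$, traverse the cosets $A,A+s,A+2s,\dots$ in turn by translates of that path.

Close the Hamiltonian path with a simple directed path back to its start. The resulting cyclic sequence contains every vertex once or twice. Cut it into consecutive pairs, with at most one entry left over.

Each pair has two distinct vertices, and each vertex lies in at most two pairs. By Hall's theorem, we can select one entry from each pair so that the selected vertices are distinct. Keep these entries and one occurrence of every other vertex. Consecutive kept entries are at most four steps apart. ∎

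### B.4. Proof of Lemma 4

Let $b=b(S)$ and $Y=\{js:s\in S,\ 1\le j\le n/(2b)\}$. For each $c\ne0$, choose $s$ with $\|cs\|\ge b$ and put $j=\lfloor n/(2\|cs\|)\rfloor$. Then $y=js\in Y$ satisfies $\|cy\|\ge n/4$.

Let $\Lambda\subseteq Y$ be a maximal set whose subset sums are distinct. Then $\lambda=|\Lambda|\le\log_2n$, and every element of $Y$ is a combination of $\Lambda$ with coefficients $0,\pm1$. So for each $c\ne0$, some $z\in\Lambda$ satisfies $\|cz\|\ge n/(4\lambda)$.

Put $t=\lceil4\lambda^2\ln n\rceil$ and $\xi=\sum_{z\in\Lambda}B_zz$, with independent $B_z\sim\mathrm{Bin}(t,1/2)$. For $c\ne0$,
$$\big|\mathbb E\,e^{2\pi ic\xi/n}\big|=\prod_{z\in\Lambda}|\cos(\pi cz/n)|^t\le e^{-t\pi^2/(32\lambda^2)}\le\frac1n.$$
Fourier inversion gives $\Pr(\xi=x)\ge\frac1n\left(1-\frac{n-1}n\right)>0$ for every $x$. Hence every $x$ is a sum of at most $\lambda tn/(2b)=O(n\log^3n/b)$ elements of $S$. ∎

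### B.5. Proof of Theorem 1

Let $\pi^*$ be optimal, and consider the run with $\theta=\mathrm{OPT}$.

**Case 1: both signs occur.** Call the second coordinate in $\Gamma$ the height. Each generator occurs in a sum of generators with total height zero, and $\kappa$ times such a sum is zero. The negative of each generator is therefore a sum of generators, and so is every element of $\Gamma$.

Take a shortest such sum for an element $(x,h)$ with $|h|\le w$, and reorder it as follows. While terms of both signs remain, add a term of positive height if the current height is at most zero, and one of negative height otherwise. The remaining terms move the height monotonically to $h$. All partial sums then have height in $[-w,w]$, and they are distinct by minimality. So there are fewer than $\kappa(2w+1)\le3\kappa w$ terms.

It follows that $\pi^*$ maps nodes at most $w$ levels apart to points within $\hat d$-distance $r=3\kappa w\theta$. Since $1\le w\le n/\kappa$, Lemma 1 applies with $m=\kappa w$. Every arc spans at most $2\kappa w$ positions cyclically, so its delay is at most $26r\le78\,b(S)\,\theta$.

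**Case 2: all $a_s\ge0$.** Any node of a coset of $K_0$ reaches any other within $\kappa_0$ arcs. Hence the images of the cosets under $\pi^*$, which we call *true groups*, have $\hat d$-diameter at most $r$. Each component of $\{\hat d\le r\}$ is a union of true groups. Step 1 therefore succeeds and gives blocks of $\hat d$-diameter at most $13r$.

Blocks and true groups all have $\kappa_0$ points. By Hall's theorem, they can be matched so that matched sets intersect. Each representative is then within $\hat d$-distance $14r$ of every point of its matched group. Lemma 3, applied to $\mathbb Z_n/K_0$, yields a tour of the representatives with bottleneck at most $28r+4\theta\le32r$. Step 2 finds one with bottleneck at most $32\alpha r$.

An arc with $a_s=0$ stays inside a block. An arc with $a_s>0$ moves forward by at most $2w\kappa/\kappa_0$ blocks. Every delay is thus at most
$$26r+\frac{2w\kappa}{\kappa_0}\cdot32\alpha r\le90\,\alpha\,b(S)\,\theta.$$

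**Dependence on $n$.** Following arcs under $\pi^*$ shows that $d(x,y)\le\Delta\cdot\mathrm{OPT}$ for all $x,y$. Every assignment therefore has ratio at most $\Delta$. By Lemma 4,
$$\min\{90\alpha b,\Delta\}\le\sqrt{90\alpha b\Delta}=O\big(\sqrt{\alpha n\log^3n}\big).$$

**The topologies $S_g$ and $S_g^\pm$.** Every integer $j$ with $|j|\le g$ is a sum of at most $g$ terms from $\{1,-g\}$. Thus Lemma 1 applies to $\hat d$ with $m=g$ and $r=g\theta$. Its cyclic order is an assignment with BCD at most $13g\theta$. ∎

## C. Proofs of Lemmas 5–7 (Sec. 5.2)

### C.1. Proof of Lemma 5

First omit the padding. In each slice, follow the walk of its graph. For a step of weight $\nu$, pass through the sites of the edge in order and list $\nu$ unused nodes at each. This lists all the nodes of slice $t$ as a cyclic sequence $x_{t,0},x_{t,1},\dots$ in which consecutive sites are within distance $1$.

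The projection of $x_{t,i}$ does not depend on $t$, and its site is the same in all slices carrying the same graph. Call $(x_{0,i},\dots,x_{g-1,i})$ *row* $i$. Then:

($*$) A node has a link to every other node that lies in the same or the next slice, and in the same or a cyclically adjacent row.

Concatenate the rows to define $\pi$. By ($*$), the skips $1,g,-g$ all have delay $1$.

With padding, put $f+f'$ rows of padding nodes at the front, of which $f$ begin with two nodes of slice $0$. These nodes occupy the same sites as row $0$, so ($*$) still holds. This handles the skip $1$.

Positions $i$ and $i+g$ lie in equal or adjacent rows. Each of the $g$ steps between them advances one slice, with at most one exception. Hence $\pi(i)$ lies in the slice of $\pi(i+g)$ or in the next slice, and ($*$) handles the skip $-g$. ∎

### C.2. Proof of Lemma 6

Call a time *outer* if the projection of the first track is more than $2\eta$ from $o$, and *inner* otherwise. The time interval splits into finitely many alternating outer and inner intervals.

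On an inner interval, each track stays within $3\eta<\ell/2$ of the vertex set, and hence of one fixed vertex. Record these vertices. On an outer interval, each track stays inside one edge, and all these edges have the same label.

Consider an outer interval between two inner intervals. At each of its endpoints, the first track has coordinate $2\eta$ or $\ell-2\eta$ along its edge. The other tracks have coordinates within $\eta$ of that value. If the value is the same at both endpoints, no recorded vertex changes. Otherwise, all tracks cross their edges in the same direction and cover length at least $\ell-6\eta=4\eta$. We record this crossing as one step. This defines the walks and proves (ii).

For (i), a time near the midpoint of loop $a$ lies in an outer interval with label $a$. Another loop is also visited, so this interval adjoins an inner interval. The vertices recorded there are endpoints of edges labeled $a$. ∎

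### C.3. Proof of Lemma 7

Extend $\pi$ periodically to $\mathbb Z$. Fix a graph $A$ and a window of $2k$ consecutive slices carrying it. Choose $i_0\in[0,n)$ with $\pi(i_0)$ in the window, and continue as follows.

* If $\pi(i_j)$ is in the first $k$ slices of the window, put $i_{j+1}=i_j+1$. A shortest path from $\pi(i_j)$ to $\pi(i_{j+1})$ has at most $k$ links and stays in the window.
* Otherwise, put $i_{j+1}=i_j+g$. A shortest path from $\pi(i_{j+1})$ to $\pi(i_j)$ has at most $k$ links and ends in the last $k$ slices, so it also stays in the window.

Thus all $\pi(i_j)$ lie in the window, and consecutive sites are within distance $k$ in $A$. Let $\gamma_A(i_j)$ be the site of $\pi(i_j)$, interpolate by geodesics, and restrict to the time interval $[n,2n]$.

For $i_j\le x<i_{j+1}$, we have $\lfloor x\rfloor-i_j\le g-1$. So the projections of $\gamma_A(x)$ and $\pi(\lfloor x\rfloor)$ are within $k+(g-1)k\le g^2/2$. Every physical node occurs as some $\pi(\lfloor x\rfloor)$, and every loop midpoint is within $1/2$ of a projected site. The tracks are therefore $g^2$-synchronized, and Lemma 6 applies.

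Since $4g^2>k$, the time interval of a step along $e$ contains some $i_j\in(n,2n)$, and $\pi(i_j)$ lies on $e$. Different steps give different physical nodes. Unless $e$ is labeled $z_0$, at most $g\ell\mu(e)$ nodes lie on it. ∎

## D. Proofs of Theorems 2–4 (Sec. 5.1)

### D.1. Proof of Theorem 2

Zuckerman (2007) proved that, for every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with chromatic number at most $N^\delta$ from those with chromatic number at least $N^{1-\delta}$. The reduction of Chekuri & Khanna (2004) turns this into the following statement.

**Lemma 8** (List Packing). *Fix $M\ge2$. Given nonempty lists $\mathcal L_1,\dots,\mathcal L_J$ of subsets of $\{1,\dots,m\}$, it is NP-hard to distinguish the following cases. YES: one can choose pairwise disjoint sets $F_j\in\mathcal L_j$. NO: every choice of one set per list covers some element more than $M$ times.*

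*Proof.* Put $\delta=1/(3M)$ and $q=\lfloor N^\delta\rfloor$. The elements are one dummy element and the pairs $(Q,c)$, where $Q$ is an $(M+1)$-clique and $c\in\{1,\dots,q\}$. The list of a vertex $v$ contains, for each color $c$, the set $\{(Q,c):v\in Q\}$. A proper $q$-coloring gives disjoint sets.

Conversely, a choice that covers every element at most $M$ times partitions the graph into $q$ classes without $(M+1)$-cliques. By the Ramsey bound $R(M+1,t)\le t^M$, any $N'$ vertices of a class contain an independent set of size $\lfloor N'^{1/M}\rfloor$. Removing such sets repeatedly colors the class with $O(N^{1-1/M})$ colors. The chromatic number is then $O(N^{1-2\delta})$, which is below $N^{1-\delta}$ for large $N$. ∎

**Construction.** Take $\ell=10g^2$ and an instance of Lemma 8 with $M=4g\ell$. The letters are $z_0,z_1,\dots,z_J$ and $x_i,y_i$ for $1\le i\le m$. For a set $F$, let $\langle F\rangle$ be the word of length $m$ whose $i$-th letter is $x_i$ if $i\in F$ and $y_i$ otherwise. We use two graphs.

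* Graph $A$ has a *chain* $v_0,\dots,v_m$, with two edges labeled $x_i$ and $y_i$ from $v_{i-1}$ to $v_i$. There are loops $z_1,\dots,z_J$ at $v_m$. A further vertex $v_*$ carries one loop for each $x_i$ and each $y_i$, and an edge $z_0$ leads from $v_*$ to $v_0$.
* Graph $B$ has a root $\rho$ with a loop $z_0$, and vertices $t_1,\dots,t_J$ with a loop $z_j$ at $t_j$. For each $F\in\mathcal L_j$, an *option path* labeled $\langle F\rangle$ leads from $\rho$ to $t_j$. Two *filler paths*, labeled $x_1\cdots x_m$ and $y_1\cdots y_m$, lead from $\rho$ to new leaves. The paths are otherwise disjoint.

In both graphs, $z_0$ has capacity $2$, and $z_1,\dots,z_J$ have capacity $1$. For $a\in\{x_i,y_i\}$, let $P_a$ be the number of option paths containing $a$. Put $U_{x_i}=1$ and $U_{y_i}=J$. The edges labeled $a$ have the following capacities.

| Edge | Capacity |
|---|---|
| Chain edge of $A$ | $2U_a+2$ |
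| Loop at $v_*$ | $4P_a+2$ |
| Each option edge of $B$ | $4$ |
| Filler edge of $B$ | $2U_a+4$ |

The two graphs have equal total capacity. Place $A$ on the first $\lfloor g/2\rfloor$ slices and $B$ on the rest.

**YES case.** Let $F_1,\dots,F_J$ be disjoint, and let $\lambda_a\le U_a$ be the number of chosen option paths containing $a$. Starting at $(v_*,\rho)$, proceed as follows, with weight $1$ unless stated otherwise.

1. Read $z_0$, and then $\langle F_j\rangle z_j\langle F_j\rangle^{-1}$ for each $j$.
2. Go out and back along each filler path, giving letter $a$ weight $1+U_a-\lambda_a$. Then read $z_0^{-1}$.
3. Go out and back along every option path, with weight $1$ if it was chosen and $2$ otherwise.
4. Go out and back along each filler path, giving letter $a$ weight $1+\lambda_a$.

The walk in $A$ uses the chain in steps 1–2 and the loops at $v_*$ in steps 3–4. For a letter $a$, the total weights are:

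* $2\lambda_a+2(1+U_a-\lambda_a)$ on the chain edge;
* $2\lambda_a+4(P_a-\lambda_a)+2(1+\lambda_a)$ on the loop;
* $4$ on each option edge;
* $2(1+U_a-\lambda_a)+2(1+\lambda_a)$ on the filler edge.

These equal the capacities, so Lemma 5 gives $\mathrm{OPT}=1$.

**NO case.** Suppose that $\mathrm{OPT}\le g/4$ for $S_g$. Delays are integers, so Lemma 7 applies with $k=\lfloor g/4\rfloor$.

Fix $j$. By (i), the two walks are at $(v_m,t_j)$ at some moment, and the walk in $B$ visits $\rho$ at some moment. Take a segment between the former moment and a visit to $\rho$, with no visit to $\rho$ in its interior. This segment does not read $z_0^{\pm1}$, so the walk in $A$ stays in the chain. Meanwhile, the walk in $B$ traverses every edge of the option path of some $F_j\in\mathcal L_j$.

For each $i\in F_j$, some step therefore uses both the $x_i$-edge of this option path and the chain edge $x_i$. Different $j$ give different steps, because they use different edges of $B$. The chain edge $x_i$ has capacity $4$, so it is traversed at most $4g\ell=M$ times. Thus no element lies in more than $M$ of the sets $F_j$, a contradiction.

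Hence $\mathrm{OPT}>g/4$ for $S_g$, with or without padding. The same bound holds for its superset $S_g^\pm$. ∎

### D.2. Proof of Theorem 3

We reduce from 3-coloring. A slice can check only a few constraints on each word, and the assignment is free to choose which slices it visits in succession. We use hashing to ensure that every sufficiently large set of slices checks all constraints on one common word.

**Tests.** Let $G$ have vertices $1,\dots,N$. For $c=(c_0,\dots,c_N)\in\mathbb Z_3^{N+1}$, consider the tests
$$c_0\ne1,\qquad c_0\ne2,\qquad c_0+c_v-c_{v'}\ne0\quad(vv'\in E(G)).$$
Some $c$ passes all of them exactly when $G$ is 3-colorable. Let $m$ be the number of tests. Each permits two values of a linear form in which $c_0$ has coefficient $1$.

**Test graphs.** Given a sequence of $R$ tests, take the vertices $(\beta,\sigma)$ for $1\le\beta\le R$ and $\sigma\in\mathbb Z_3$, together with $(R+1,0)$. Let $f_{\beta,a}$ be the coefficient of $c_a$ in the $\beta$-th test. Add the following edges.

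* For $0\le a\le N$, an edge labeled $x_{\beta,a}$ from each $(\beta,\sigma)$ to $(\beta,\sigma+f_{\beta,a})$. Its capacity is $1$ if $a=0$ and $6$ otherwise.
* For each of the two values $\sigma$ permitted by the $\beta$-th test, an edge labeled $e_\beta$ from $(\beta,\sigma)$ to $(\beta+1,0)$, of capacity $2$.
* Loops $z_0$ at $(1,0)$ and $z_1$ at $(R+1,0)$, each of capacity $1$.

The total capacity is $R(18N+7)+2$, whichever tests are used.

**Lemma 9** (Test Graphs). *Consider any collection of test graphs with the same $R$.*

*(a) If $G$ is 3-colorable, they have a joint traversal.*

*(b) Suppose that they have walks reading a common word and satisfying (i). If, for some $\beta$, their $\beta$-th tests include all $m$ tests, then $G$ is 3-colorable.*

*Proof.* (a) Let $c_1,\dots,c_N\in\{0,1,2\}$ be a proper coloring. Put $\Omega_{R+1}=z_1$. For $\beta=R,\dots,1$, abbreviate $x_a=x_{\beta,a}$ and $e=e_\beta$, and define
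$$Y=x_1^{c_1}\cdots x_N^{c_N},\qquad P=\prod_{a=1}^N(x_ax_a^{-1})^{3-c_a},\qquad E=e\,e^{-1}e\,\Omega_{\beta+1}\,e^{-1},$$
$$\Omega_\beta=(PYEY^{-1}x_0)\,(PYY^{-1}x_0)\,(PYY^{-1}x_0).$$
No cancellation is performed in these words.

In each graph, $PY$ leads from $(\beta,0)$ to a permitted value. From there, $E$ can be read as a closed walk: leave by one $e$-edge, go back and forth on the other, read $\Omega_{\beta+1}$, and return by the first. Each $e$-edge is used twice.

Apart from $E$, the walk for $\Omega_\beta$ consists of the three $\mathbb Z_3$-translates of the walk for $PYY^{-1}x_0$, and so it is closed. That word contains $x_0$ once and $x_a^{\pm1}$ six times for each $a\ge1$. Translation permutes the three edges labeled $x_a$ cyclically, so each is used exactly as often as its capacity. Thus $z_0\Omega_1$, with all weights $1$, is a joint traversal.

(b) Apply (i) to $z_0$ and $z_1$. After reversing time if necessary, a common subword leads from $(1,0)$ to $(R+1,0)$ in every graph. Its first occurrence of $e_\beta^{\pm1}$ is a forward step.

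Consider the maximal stretch of letters $x_{\beta,a}^{\pm1}$ just before that step. The stretch begins at the start of the subword, after $z_0^{\pm1}$, or after $e_{\beta-1}$. In every case, all walks begin it at $(\beta,0)$.

Let $c_a$ be the exponent sum of $x_{\beta,a}$ in the stretch, modulo $3$. Each walk ends the stretch at the value of its $\beta$-th linear form on $c$. It then reads $e_\beta$, so that value is permitted. Hence $c$ passes every test. ∎

**Lemma 10** (Surjective Hashing). *Let $W=2m^2+1\le g$. In time polynomial in $g$, one can construct $R=(m\log g)^{O(1)}$ maps $h_\beta:\{0,\dots,g-1\}\to\mathbb Z_m$ such that every $W$-element set is mapped onto $\mathbb Z_m$ by one of them.*

*Proof.* Take all maps $t\mapsto((at+a')\bmod p)\bmod m$, where $p$ is one of the first $\lceil W^2\log_2g\rceil$ primes exceeding $m$ and $a,a'\in\mathbb Z_p$. These primes have size $(m\log g)^{O(1)}$.

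Fix a $W$-element set. The product of its positive pairwise differences is less than $g^{W^2}$, so one of the primes $p$ divides none of them. For this $p$ and uniform $a,a'$, the $W$ hash values are pairwise independent. Each equals a given residue with probability at least $\lfloor p/m\rfloor/p\ge1/(2m)$. By Chebyshev's inequality, that residue is missed with probability at most $2m/W<1/m$. A union bound finishes the proof. ∎

**Construction.** Index the tests by $\mathbb Z_m$. Give slice $t$ its own test graph, with tests $h_1(t),\dots,h_R(t)$. Put $\eta=Wg$ and $\ell=10\eta$, and use no padding. For an absolute constant $C_0$,
$$g^2\le n=10Wg^2\big(R(18N+7)+2\big)\le g^2(N\log g)^{C_0}.\tag{1}$$

**YES case.** If $G$ is 3-colorable, Lemmas 9(a) and 5 give $\mathrm{OPT}=1$.

**NO case.** Suppose that $k=\varphi(\pi;S_g^\pm)<g/2$. Shortest paths in the two directions between $\pi(i)$ and $\pi(i+g)$ form a closed walk with fewer than $g$ links. Such a walk cannot leave its slice.

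Hence each residue class modulo $g$ is mapped into one slice, and the sites of its consecutive members are within distance $k$ in that slice's graph. Classes and slices both have $n/g$ nodes, so the classes fill distinct slices.

For $0\le t<W$, let $\gamma_t(j)$ be the site of $\pi(t+jg)$, and interpolate by geodesics on $[0,n/g]$. Because of the skip $1$, the projections of these tracks are pairwise within $(W-1)k+2k\le\eta$. Each track visits every site of its graph, so the tracks are $\eta$-synchronized.

Lemma 6 gives a common word in the graphs of $W$ distinct slices. By Lemmas 10 and 9(b), $G$ is 3-colorable. Thus $\mathrm{OPT}\ge g/2$ whenever $G$ is not 3-colorable.

**Parameters.** Take $g=N^D$ for a sufficiently large constant $D=D(\varepsilon)$. The reduction is polynomial, and (1) gives $g/2>n^{1/2-\varepsilon}$ for large $N$.

For the ETH statement, take $g=2^{\lceil\sqrt N\rceil}$. Then $n=2^{\Theta(\sqrt N)}$, and (1) gives $g/2>\sqrt n/\log^Cn$ for a constant $C$. A polynomial-time algorithm with that ratio would decide 3-colorability in time $2^{O(\sqrt N)}$. Under ETH, this problem has no $2^{o(N)}$-time algorithm (Impagliazzo, Paturi & Zane, 2001). ∎

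### D.3. Proof of Theorem 4

Given an odd $h\ge3$ and $j\ge1$, choose $g\in[2h,3h)$ with $g2^j\equiv-1\pmod h$, and put
$$n=(g2^j+1)/h.$$
Then $2^{j+1}<n\le3\cdot2^j$, so the sparse exponential graph has generator $\{1,2^j\}$. Since $-g2^j\equiv1\pmod n$, multiplication by $-g$ is an isomorphism from this graph onto the circulant digraph of $S_g$.

(a) Fix $h$, and let $j$ range over the multiples of the order of $2$ modulo $h$. Then $g=3h-1$ is fixed, and successive values of $n$ differ by a bounded factor. Pad the instance of Appendix D.1 to the first such $n\ge n_0+g^2$. Both cases of that reduction allow padding, and $g^*(S)=g$ because $n\ge g^2$.

(b) Start from a 3-coloring instance on $N$ vertices, and take the $m$ test graphs with $R=1$, one for each test. Put $h=2N^D+1$, and choose the least $j$ with
$$2^{j+1}\ge270h^3(18N+9)+9h^2.$$
This determines $g$ and $n=O(h^3N)$. Give each graph at least $\lfloor g/m\rfloor$ consecutive slices, and put $\ell=10g^2$. Then $n_0=10g^3(18N+9)$, so we can pad to $n$.

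If the instance is 3-colorable, Lemmas 9(a) and 5 give $\mathrm{OPT}=1$. Otherwise, Lemmas 7 and 9(b) give
$$\mathrm{OPT}>\lfloor g/(2m)\rfloor=\Omega(h/N^2).$$
For a sufficiently large constant $D=D(\varepsilon)$ and large $N$, this exceeds $n^{1/3-\varepsilon}$. ∎
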